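\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\eps{\varepsilon}
\def\E{{\mathbb E}}
\def\cP{{\mathcal P}}
\def\cN{{\mathcal N}}
\def\X{{\mathcal X}}
\def\Z{{\mathcal Z}}
\def\sK{{\mathsf K}}
\def\sE{{\mathsf E}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{One Truncation Proves That Local Differential Privacy Is
$\sE_\gamma$-Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asoodeh, Aliakbarpour, and Calmon proved that a mechanism is
$(\eps,\delta)$-locally differentially private exactly when it contracts the
$\sE_{e^\eps}$-divergence by the factor $\delta$. This note gives a simpler
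proof, valid for all $\eps\geq 0$, all $\delta\in[0,1]$, and arbitrary
measurable alphabets. The proof truncates the probability of an output event,
viewed as a function of the input, and integrates. It needs no decomposition
of the input distributions, no convexity of the divergence, and no change of
its parameter. The two-point formula for the contraction coefficient, on which
the original proof rests, becomes a corollary. The same argument covers
composite hypotheses and quantum channels.
\end{abstract}

\section{Introduction}

Local differential privacy (LDP) \cite{EGS,KLNRS} is the form of differential
privacy \cite{DMNS} in which every record is randomized before anyone collects
it. The randomization makes different populations harder to tell apart, and
this loss is commonly measured by contraction inequalities. For instance,
Duchi et al.\ \cite{DJW} bounded the KL divergence between the outputs of a
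purely private mechanism, and Kairouz et al.\ \cite{KOV} found the sharp bound
for total variation distance.

For one divergence, contraction is the same thing as privacy. For
$\gamma\geq1$, let
\begin{equation}\label{eq:def}
\sE_\gamma(P\|Q):=\sup_{B}\,[P(B)-\gamma Q(B)],
\end{equation}
where $B$ ranges over events. The main theorem of Asoodeh, Aliakbarpour, and
Calmon \cite[Theorem 1]{AAC} says that, with $\gamma=e^\eps$, a mechanism
$\sK$ is $(\eps,\delta)$-LDP precisely when
\[
\sE_\gamma(P\sK\|Q\sK)\leq\delta\,\sE_\gamma(P\|Q)\qquad\text{for all }P,Q.
\]
They used it to obtain lower bounds for private estimation and testing; see
\cite{NGH} for more recent developments.

Contraction implies privacy at once, by taking point masses. For the other
direction, \cite{AAC} quotes a two-point formula of Asoodeh, Diaz, and Calmon
\cite[Theorem 3]{ADC}, which extends a theorem of Dobrushin \cite{Dob}. For
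finite alphabets, \cite{NGH} traces this formula to \cite{CKZ}. Hirche et al.\
\cite[Theorem II.2]{HRF} generalized the proof in \cite{ADC} to quantum
channels, using the Jordan decomposition and two applications of the triangle
inequality. The shortest earlier argument I know is contained in the proof of
Balle et al.\ \cite[Theorem 1(2)]{BBGG}, and Shi and Wang \cite[Lemma 10]{SW}
took the same route in 2026. These proofs all split $P-\gamma Q$ into its
positive and negative parts and normalize them. They must then correct for the
fact that the two masses are not in the ratio $1:\gamma$.

In this note, $P$ and $Q$ are left as they are. Given an output event $A$, set
\[
g(x)=\sK(A|x),\qquad m=\inf_x g(x),\qquad u=(g-\gamma m)_+ .
\]
Privacy gives $0\leq u\leq\delta$, and $g-\gamma m\leq u\leq g-m$ holds for
every mechanism. The shifts $\gamma m$ and $m$ cancel in the combination
$\E_P-\gamma\E_Q$, so
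\[
\E_P[g]-\gamma\E_Q[g]\;\leq\;\E_P[u]-\gamma\E_Q[u]\;\leq\;
\delta\,\sE_\gamma(P\|Q).
\]
This is the entire argument. The Appendix justifies each step from the
definitions.

Several of its ingredients are familiar. Pulling a test back through a channel
is a standard way to prove data processing (see, e.g.,
\cite[Proposition 2]{NSW}). For $\gamma=1$ we have $u=g-m$, and the argument
reduces to the classical treatment of Dobrushin's coefficient through
oscillations of functions (see, e.g., \cite[Sec.\ 3.4.1]{DJ}). Duchi et al.\
\cite{DJW} compare a purely private kernel with its infimum over inputs.
Removing a positive part to account for $\delta$ is also standard for measures
on the output space \cite[Lemma 3.17]{DR}. The contribution here is the choice
of $u$ on the input space, between two shifts of $g$ that cancel. I have not
seen this step elsewhere.

\noindent\textbf{Notation.} The alphabets $\X$ and $\Z$ are arbitrary nonempty
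measurable spaces, and all events and functions on them are measurable. The
probability measures on $\X$ form the set $\cP(\X)$. A mechanism is a Markov
kernel $\sK:\X\to\cP(\Z)$, and $P\sK(A):=\E_P[\sK(A|\cdot)]$. Finally,
$a_+:=\max\{a,0\}$.

\section{Preliminaries}

\subsection{$\sE_\gamma$-Divergence}

Formula \eqref{eq:def} serves as the definition, as in \cite{NGH}. It requires
no absolute continuity, and it shows that $0\leq\sE_\gamma\leq1$ and that
$\sE_1$ is total variation distance. The definition in \cite{AAC} is the
equivalent expression
\begin{equation}\label{eq:L1}
\sE_\gamma(P\|Q)=\frac12\int|\mathrm dP-\gamma\,\mathrm dQ|-\frac{\gamma-1}{2}.
\end{equation}
The standard check that the two agree is recalled in the Appendix.

\subsection{Contraction Coefficient}

The contraction coefficient $\eta_\gamma(\sK)$ is the least $\eta\geq0$ for
which
\[
\sE_\gamma(P\sK\|Q\sK)\leq\eta\,\sE_\gamma(P\|Q)
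\qquad\text{for all }P,Q\in\cP(\X).
\]
It is often written as the supremum of
$\sE_\gamma(P\sK\|Q\sK)/\sE_\gamma(P\|Q)$ over pairs with nonzero denominator,
an empty supremum being $0$. This is the same number, because the omitted
pairs satisfy $P\leq\gamma Q$ and hence $P\sK\leq\gamma Q\sK$.

\subsection{Local Differential Privacy}

\begin{definition}[\cite{EGS,KLNRS}]
Let $\eps\geq0$ and $\delta\in[0,1]$. A mechanism $\sK$ is $(\eps,\delta)$-LDP
if
\begin{equation}\label{eq:ldp}
\sK(A|x)\leq e^\eps\,\sK(A|x')+\delta
\end{equation}
for all $x,x'\in\X$ and all events $A\subset\Z$.
\end{definition}

\section{From LDP to Contraction by Truncation}

The theorem to be proved is the following.

\begin{theorem}[{\cite[Theorem 1]{AAC}}]\label{thm:main}
Let $\eps\geq0$, $\delta\in[0,1]$, and $\gamma=e^\eps$. A mechanism $\sK$ is
$(\eps,\delta)$-LDP if and only if $\eta_\gamma(\sK)\leq\delta$, that is, if
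and only if
\begin{equation}\label{eq:main}
\sE_\gamma(P\sK\|Q\sK)\leq\delta\,\sE_\gamma(P\|Q)
\qquad\text{for all }P,Q\in\cP(\X).
\end{equation}
\end{theorem}

The function $u$ in the proof has a direct meaning. Pure privacy would confine
$g=\sK(A|\cdot)$ to the interval $[m,\gamma m]$, and $u$ is the amount by
which $g$ overshoots it. The proof shows that the overshoot alone bounds how
much $P\sK(A)$ can exceed $\gamma\,Q\sK(A)$.

\begin{example}[Randomized response]
Let $\sK$ flip a bit with probability $(1-\delta)/(1+\gamma)$, and take
$A=\{1\}$. Then $g(0)=m=(1-\delta)/(1+\gamma)$ and $g(1)=\gamma m+\delta$, so
$u$ is $\delta$ times the indicator of $\{1\}$. If $P$ and $Q$ are the point
masses at $1$ and $0$, then $P\sK(A)-\gamma\,Q\sK(A)$,
$\E_P[u]-\gamma\E_Q[u]$, and $\delta\,\sE_\gamma(P\|Q)$ all equal $\delta$.
\end{example}

Since the proof does not use the two-point formula, that formula can be
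deduced from the theorem.

\begin{corollary}[{\cite[Theorem 3]{ADC}; \cite{Dob} for $\gamma=1$}]
\label{cor:twopoint}
Every mechanism $\sK$ and every $\gamma\geq1$ satisfy
\[
\eta_\gamma(\sK)=\sup_{x,x'\in\X}\sE_\gamma(\sK(\cdot|x)\|\sK(\cdot|x')).
\]
\end{corollary}

For comparison, here is the argument of \cite{BBGG,SW}, reduced to what
\eqref{eq:main} needs.\footnote{I have not consulted the finite-alphabet proof
in \cite{CKZ}, and the comparison does not cover it.} Put
$\theta=\sE_\gamma(P\|Q)$ and treat $\theta=0$ separately. Normalize the two
Jordan parts of $P-\gamma Q$ to get distributions $P',Q'$ with
$P-\gamma Q=\theta(P'-\beta Q')$. Comparing masses gives
$\beta=1+(\gamma-1)/\theta$, and $\theta\leq1$ gives $\beta\geq\gamma$.
Homogeneity, monotonicity in the parameter, and joint convexity then yield
\begin{align*}
\sE_\gamma(P\sK\|Q\sK)&=\theta\,\sE_\beta(P'\sK\|Q'\sK)
\leq\theta\,\sE_\gamma(P'\sK\|Q'\sK)\\
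&\leq\theta\iint\sE_\gamma(\sK(\cdot|x)\|\sK(\cdot|x'))\,
P'(\mathrm dx)\,Q'(\mathrm dx')\leq\theta\delta .
\end{align*}
The truncation proof removes the decomposition, the two auxiliary
distributions, the degenerate case, the computation of masses, the second
parameter $\beta$, and the convexity step. In their place it uses one
pointwise comparison and the tail formula for an expectation. It is also
uniform in the inputs: $P'$, $Q'$, and $\beta$ must be rebuilt for each pair
$(P,Q)$, whereas, for a given event, one function $u$ serves all pairs.

\begin{remark}
For $\theta>0$, the decomposition also gives the sharper bound
$\sE_\gamma(P\sK\|Q\sK)\leq\theta\,\eta_\beta(\sK)$ \cite{BBGG} (see also
\cite[Eq.\ (II.3)]{NGH}). This too can be read off from $g$. By
Corollary~\ref{cor:twopoint}, $0\leq g-m\leq c$, where
$c=(\beta-1)m+\eta_\beta(\sK)$. Steps $(b)$ and $(c)$ of \eqref{eq:chain}
below, with $g-m$ and $c$ in place of $u$ and $\delta$, give
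\[
\E_P[g]-\gamma\E_Q[g]=\E_P[g-m]-\gamma\E_Q[g-m]-(\gamma-1)m
\leq c\,\theta-(\gamma-1)m=\theta\,\eta_\beta(\sK).
\]
\end{remark}

The next two sections apply the truncation in other settings. Neither is
needed for Theorem~\ref{thm:main}.

\section{Private Testing of Composite Hypotheses}

Let $\cP_0,\cP_1\subset\cP(\X)$ be nonempty families, representing a null
hypothesis and an alternative. A test is a function $h:\X\to[0,1]$. Weighing
its worst-case power against its worst-case type I error leads to
\[
\sE_\gamma(\cP_1\|\cP_0):=\sup_h\ \inf_{P\in\cP_1,\,Q\in\cP_0}
\big(\E_P[h]-\gamma\E_Q[h]\big).
\]
Write $\cP_i\sK:=\{P\sK:P\in\cP_i\}$. Because $u$ does not depend on $(P,Q)$,
this quantity contracts as well.

\begin{corollary}\label{cor:composite}
If $\sK$ is $(\eps,\delta)$-LDP and $\gamma=e^\eps$, then
$\sE_\gamma(\cP_1\sK\|\cP_0\sK)\leq\delta\,\sE_\gamma(\cP_1\|\cP_0)$.
\end{corollary}

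No minimax theorem is involved, so the families need not be convex, compact,
or dominated.

\section{Contraction of Quantum Channels}

For density matrices $\rho$ and $\sigma$, the counterpart of \eqref{eq:def} is
\begin{equation}\label{eq:qdef}
\sE_\gamma(\rho\|\sigma):=\max_{0\leq M\leq I}\Tr[M(\rho-\gamma\sigma)],
\end{equation}
and the coefficient $\eta_\gamma(\cN)$ of a channel $\cN$ is defined as
before. Truncating eigenvalues gives a short proof of the theorem of Hirche et
al.

\begin{corollary}[{\cite[Theorem II.2]{HRF}}]\label{cor:quantum}
Let $\gamma\geq1$, and let $\cN$ be a channel between finite-dimensional
systems with input dimension at least two. Then
\[
\eta_\gamma(\cN)=\sup_{\phi\perp\psi}\sE_\gamma(\cN(\phi)\|\cN(\psi)),
\]
where $\phi$ and $\psi$ range over orthogonal pure states.
\end{corollary}

\appendix

We first check that \eqref{eq:def} and \eqref{eq:L1} agree. This only matches
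the conventions of \cite{AAC} and is not used again. Let $p$ and $q$ be the
densities of $P$ and $Q$ with respect to $\mu=P+Q$. The supremum in
\eqref{eq:def} is attained at $B=\{p>\gamma q\}$ and equals
$\int(p-\gamma q)_+\,\mathrm d\mu$. Substituting $a_+=(|a|+a)/2$ gives
\eqref{eq:L1}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\sK$ is $(\eps,\delta)$-LDP. Fix an event $A\subset\Z$ and set
\[
g(x):=\sK(A|x),\qquad m:=\inf_x g(x)\geq0,\qquad u:=\max\{g-\gamma m,\,0\}.
\]
Taking the infimum over $x'$ in \eqref{eq:ldp} gives $g\leq\gamma m+\delta$,
so $0\leq u\leq\delta$. Neither $g-\gamma m$ nor $0$ exceeds $g-m$, so
\begin{equation}\label{eq:sandwich}
g-\gamma m\;\leq\;u\;\leq\;g-m .
\end{equation}
Hence, for all $P$ and $Q$,
\begin{equation}\label{eq:chain}
\begin{aligned}
P\sK(A)-\gamma\,Q\sK(A)
&=\E_P[g-\gamma m]-\gamma\,\E_Q[g-m]\\
&\stackrel{(a)}{\leq}\E_P[u]-\gamma\,\E_Q[u]\\
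&\stackrel{(b)}{=}\int_0^\delta\big[P(u>t)-\gamma\,Q(u>t)\big]\,\mathrm dt
\;\stackrel{(c)}{\leq}\;\delta\,\sE_\gamma(P\|Q).
\end{aligned}
\end{equation}
Here $(a)$ is \eqref{eq:sandwich}, $(b)$ is the tail formula for the
expectation of a function with values in $[0,\delta]$, and $(c)$ is the
definition \eqref{eq:def}. Taking the supremum over $A$ proves
\eqref{eq:main}.

Conversely, apply \eqref{eq:main} to the point masses at $x$ and $x'$. Since
$\sE_\gamma\leq1$, it gives $\sK(A|x)-\gamma\,\sK(A|x')\leq\delta$ for every
event $A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:twopoint}]
Let $d\in[0,1]$ be the supremum in the statement. By \eqref{eq:def} and
\eqref{eq:ldp}, $\sK$ is $(\ln\gamma,\delta)$-LDP exactly when $d\leq\delta$.
Theorem~\ref{thm:main} therefore says that $d\leq\delta$ and
$\eta_\gamma(\sK)\leq\delta$ are equivalent for every $\delta\in[0,1]$. Take
first $\delta=d$ and then $\delta=\eta_\gamma(\sK)$.
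\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:composite}]
Given a test $T:\Z\to[0,1]$, let
\[
g(x):=\E_{\sK(\cdot|x)}[T]=\int_0^1\sK(T>t\,|\,x)\,\mathrm dt .
\]
Integrating \eqref{eq:ldp} over $t$ gives $g(x)\leq\gamma g(x')+\delta$.
Define $m$ and $u$ from $g$ as above. Then \eqref{eq:sandwich} holds and
$0\leq u\leq\delta$, so $u=\delta h$ for some test $h$. As in step $(a)$,
\[
\E_{P\sK}[T]-\gamma\,\E_{Q\sK}[T]\leq\delta\big(\E_P[h]-\gamma\,\E_Q[h]\big)
\qquad\text{for all }P,Q.
\]
The infimum of the right side over $\cP_1\times\cP_0$ is at most
$\delta\,\sE_\gamma(\cP_1\|\cP_0)$, and hence so is that of the left side. Now
take the supremum over $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quantum}]
Let $d\geq0$ be the supremum in the statement. Since $\sE_\gamma\leq1$, we
have $d\leq\eta_\gamma(\cN)$. For the reverse inequality, fix $0\leq M\leq I$.
Let $G:=\cN^\dagger(M)\geq0$, where $\cN^\dagger$ is the adjoint map, and let
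$m$ be the smallest eigenvalue of $G$. Choosing $\phi$ and $\psi$ to be
orthogonal eigenstates for the largest and smallest eigenvalues shows that
$G\leq(\gamma m+d)I$. In an eigenbasis of $G$, the matrix
$U:=(G-\gamma mI)_+$ is then seen to satisfy
\[
0\leq U\leq dI,\qquad G-\gamma mI\leq U\leq G-mI .
\]
In particular, $U=dM'$ for some $0\leq M'\leq I$. For all states $\rho$ and
$\sigma$, it follows from \eqref{eq:qdef} that
\begin{align*}
\Tr\big[M(\cN(\rho)-\gamma\,\cN(\sigma))\big]
&=\Tr[(G-\gamma mI)\rho]-\gamma\Tr[(G-mI)\sigma]\\
&\leq\Tr[U(\rho-\gamma\sigma)]\leq d\,\sE_\gamma(\rho\|\sigma).
\end{align*}
Maximizing over $M$ gives $\eta_\gamma(\cN)\leq d$.
\end{proof}

\end{document}
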